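# Private communication over degradable quantum channels with rate-limited feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unassisted private capacity of a finite-dimensional degradable channel obeys an exponential strong converse. We quantify how far this threshold moves when the receiver may announce $r$ public bits per channel use, in an arbitrary adaptive protocol with unlimited forward public communication. For $0<r<1$, let $t$ be the amount by which a rate-$r$ description lowers the Hamming distortion of a fair bit. For every degradable channel of Kraus rank $d_E$, the key fidelity decays exponentially at rates more than $t(2\log d_E+7)$ above the unassisted capacity. For every even $d_E\ge4$, an explicit channel gains $t(2\log d_E-2)$. For the erasure channel, we show that the binary rate–distortion function gives the private and quantum capacities to within one bit, at every feedback rate and in every finite dimension. For fixed dimension and erasure probability $p\notin\{0,\frac12,1\}$, the private capacity gains $(1+o(1))\,r\log(1/r)/|\log\frac{1-p}{p}|$ as $r\to0$. At $p=\frac12$ it gains $\Theta(\sqrt r)$. The converses rest on a weighted overlap bound for privacy tests and on Hadamard's three-circles theorem.

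## 1 Introduction

### 1.1 Background and motivation

The private capacity of a degradable channel $\mathcal N$ is its maximum coherent information $q_{\mathcal N}$ [2,3]. Wilde [1] proved that the fidelity of every unassisted private code decays exponentially above this rate. His proof combines an overlap bound for privacy tests with the symmetric dilation of Morgan and Winter [4] and the signed averaging of Kondra et al. [5]. Beigi and Tomamichel [6] proved an exponential strong converse for all finite-dimensional channels. Cheng, Hirche, and Tomamichel [7] gave a regularized formula for the exponent, and Ref. [8] found the second-order rate of the erasure channel for $0<p<1/2$.

None of these results allows the receiver to talk back, and Ref. [1, Sec. 8.2] asks how far its method extends to assisted communication. Some loss is unavoidable. Unlimited two-way communication raises the capacity of the erasure channel from $[1-2p]_+\log d$ to $(1-p)\log d$, where a strong converse again holds [9,10].

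We study the range between these endpoints. Giovannetti [11] proved general inequalities for capacities with limited classical assistance, and limited interaction has been studied for classical key agreement [12]. We know of no earlier result that locates the capacity of a degradable channel in this range when feedback helps.

One bound is immediate. A protocol with $b$ bits of feedback can be run on a guess of the feedback, at a cost of $2^{-b}$ in fidelity. Together with Ref. [1, Theorem 7.1], this limits the gain at feedback rate $r$ to $O(\sqrt r\log(1/r))$. Even the exact unassisted exponent would not make this argument sharp. That exponent includes the benefit of atypically good noise, which feedback cannot produce.

### 1.2 Summary of results

Theorem 2.1 determines the largest gain that feedback can give a degradable channel of given even Kraus rank $d_E\ge4$, up to an additive constant in the coefficient $\log d_E$. The gain can be of order $\sqrt r$ and no larger. In particular, no bound of the form $q_{\mathcal N}+c_{\mathcal N}r$ holds for all degradable channels. Letting $r\to0$ recovers the main theorem of Ref. [1], with a proof that needs neither its Gaussian filter nor smooth entropies.

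Theorem 2.2 treats the erasure channel. A simple protocol, in which the receiver sends a lossy description of the erasure pattern, is optimal to within one bit. At small $r$ and $p\ne1/2$, a second protocol does better by a logarithmic factor. It matches our converse to leading order, including the constant.

The converses have two main ingredients. The first strengthens the overlap bound of Ref. [1] by replacing the dimension of the shared system with a partial trace of the decoder. The second is an averaging estimate obtained by analytic interpolation. Its closest precursor is Ref. [8], which averages privacy tests over erasure patterns of fixed size using a polynomial of degree $O(\log n)$. Our two-by-two kernel is in the spirit of Friedgut's spectral method for intersecting families [13]. The second protocol draws on noisy preprocessing [15] and on the logarithmic singularity of entropy exploited in Ref. [16].

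### 1.3 Paper organization

Section 2 defines the model and states the theorems. Section 3 reduces adaptive protocols to privacy tests and proves the overlap bound. Section 4 proves the averaging estimate, and Section 5 deduces the converses. Section 6 constructs the protocols, and Section 7 concludes.

## 2 Preliminaries and the main theorems

All spaces are finite dimensional, $\log$ has base two, $h_2$ is the binary entropy, and $F(\varrho,\sigma)=\|\sqrt\varrho\sqrt\sigma\|_1^2$. A channel $\mathcal N$ has an isometric extension $U:A\to BE$. Its Kraus rank $d_E$ is the least possible value of $|E|$. It is degradable if its complementary channel $\mathcal N^c$ equals $\mathcal D\circ\mathcal N$ for some channel $\mathcal D$. We write
$$I_c(\varrho)=H(\mathcal N(\varrho))-H(\mathcal N^c(\varrho)),\qquad q_{\mathcal N}=\max_\varrho I_c(\varrho).$$
The erasure channel $\mathcal E_{p,d}$ delivers a $d$-dimensional input with probability $1-p$ and otherwise outputs an orthogonal flag.

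### 2.1 Protocols with limited feedback

In an $(n,M,b)$ *protocol*, Alice and Bob start with independent systems and perform a fixed finite sequence of steps. Exactly $n$ steps are uses of $\mathcal N$. Every other step is a local instrument, which may depend on earlier announcements and whose outcome is announced publicly. The list of all Bob's announcements must lie, with probability one, in a fixed set of at most $2^b$ lists. Alice's announcements are unrestricted.

At the end they measure and obtain $K,\widehat K\in\{1,\dots,M\}$. Eve's system $\mathsf E$ consists of $E^n$ and the transcript. As in Ref. [1], the final state $\omega$ is judged by
$$
f=\max_{\sigma}F\bigl(\omega_{K\widehat K\mathsf E},\ \overline\Phi_{K\widehat K}\otimes\sigma_{\mathsf E}\bigr),\qquad \overline\Phi=\frac1M\sum_{i=1}^M|ii\rangle\langle ii|.
$$
We use three rates.

- $P_r(\mathcal N)$ is the supremum of the rates $\liminf_n\frac1n\log M_n$ of $(n,M_n,nr)$ protocols with $f\to1$.
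- $Q_r(\mathcal N)$ is the corresponding capacity for generating maximally entangled states.
- $P_r^\dagger(\mathcal N)$ is the infimum of the rates $R$ for which there are $\gamma>0$ and $n_0$ such that $f\le2^{-\gamma n}$ for every $(n,M,nr)$ protocol with $n\ge n_0$ and $\log M\ge nR$.

Clearly $Q_r\le P_r\le P_r^\dagger$.

### 2.2 Main results

For $0<\kappa\le1/2$ and $0<r<h_2(\kappa)$, define $t_\kappa(r)\in(0,\kappa)$ by
$$
h_2(\kappa)-h_2\bigl(\kappa-t_\kappa(r)\bigr)=r.
$$
Thus $\kappa-t_\kappa(r)$ is the distortion–rate function of a bit with bias $\kappa$. As $r\to0$,
$$
t_{1/2}(r)\sim\sqrt{\tfrac{r\ln2}{2}},\qquad t_\kappa(r)\sim\frac{r}{\log\frac{1-\kappa}{\kappa}}\quad(\kappa<1/2).\tag{2.1}
$$

**Theorem 2.1 (Degradable channels).** Let $0<r<1$ and $t=t_{1/2}(r)$. Every degradable channel of Kraus rank $d_E$ satisfies
$$
P_r^\dagger(\mathcal N)\le q_{\mathcal N}+t\,(2\log d_E+7).
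$$
For every even $d_E\ge4$, there is a degradable channel of Kraus rank $d_E$, independent of $r$, with
$$
Q_r(\mathcal N)\ge q_{\mathcal N}+t\,(2\log d_E-2).
$$

**Theorem 2.2 (Erasure channels).** Let $0<p<1$, $d\ge2$, $\kappa=\min\{p,1-p\}$, and $0<r<h_2(\kappa)$. Set $t=t_\kappa(r)$ and $C_0=[1-2p]_+\log d$. The following hold for $\mathcal E_{p,d}$.

(i) $\;C_0+t\log d\le Q_r\le P_r\le P_r^\dagger\le C_0+t\log d+h_2(t)$.

(ii) If $p=1/2$, then $t\log d\le Q_r\le P_r^\dagger\le t(\log d+5)$.

(iii) If $p\ne1/2$, then for fixed $p$ and $d$,
$$
\lim_{r\to0}\frac{P_r-C_0}{r\log(1/r)}=\lim_{r\to0}\frac{P^\dagger_r-C_0}{r\log(1/r)}=\frac1{\bigl|\log\frac{1-p}p\bigr|}.
$$

As $r\to h_2(\kappa)$, the lower bound in (i) reaches the two-way capacity $(1-p)\log d$, so larger feedback rates add nothing. Part (iii) shows that for $p\neq1/2$ the term $h_2(t)$ cannot be multiplied by any constant smaller than one.

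## 3 Privacy tests for adaptive protocols

This section turns a protocol into a family of tests, one for each transcript, and bounds the overlap of two tests. A size-$M$ *privacy test* [17,10] is a projection $\Pi=JJ^\dagger$ on $KS\widehat KT$, where
$$
J=\frac1{\sqrt M}\sum_{i=1}^M|ii\rangle_{K\widehat K}\otimes V_i
$$
and each $V_i$ is a unitary on the shield systems $ST$. Identity factors are omitted throughout.

### 3.1 Decomposition by transcripts

**Lemma 3.1.** For every $(n,M,b)$ protocol $\mathscr P$, there are vectors $\phi_\tau$ on $KSA^n$, contractions $D_\tau:B^n\to\widehat KT$, and privacy tests $\Pi_\tau$, indexed by transcripts $\tau$, with the following properties. For a linear map $X:A^n\to B^nE^n$, define the seminorm
$$
\|X\|_{\mathscr P}=\Bigl(\sum_\tau\|\Pi_\tau D_\tau X\phi_\tau\|^2\Bigr)^{1/2}.
$$
Then:

(a) $f\le\|U^{\otimes n}\|_{\mathscr P}^2$;

(b) $\sum_\tau\|\phi_\tau\|^2\le2^b$;

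(c) $\|X_1\otimes\dots\otimes X_n\|_{\mathscr P}\le\prod_j\|X_j\|$ for all linear maps $X_j:A\to BE$.

*Proof.* Dilate every instrument so that it has one operator for each announced outcome, and keep the dilating system locally. Implement each final measurement by an isometry that also copies its outcome into the shield. Retain only those transcripts in which Bob's list belongs to the allowed set.

Fix $\tau$. Alice never touches a system after sending it, and Bob never touches one before receiving it. Her operators therefore compose to a vector $\phi_\tau$, and his compose to a contraction $D_\tau$. The unnormalized final vector is $D_\tau U^{\otimes n}\phi_\tau$.

Now fix only Bob's list. Summing $\|\phi_\tau\|^2$ over Alice's announcements, from last to first, gives one. This proves (b).

For (c), run the steps in their original order, with $X_j$ in place of the $j$th channel use. Each instrument preserves the sum of squared norms over all branches. The $j$th use multiplies this sum by at most $\|X_j\|^2$. Omitting transcripts and applying projections can only decrease it.

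For (a), let $\omega^\tau$ be the marginal of the final vector on $K\widehat KE^n$. By data processing, the optimal $\sigma$ may be taken classical on the transcript, with weights $s_\tau$ and conditional states $\sigma^\tau$. The Cauchy–Schwarz inequality gives
$$
f=\Bigl(\sum_\tau\sqrt{s_\tau F(\omega^\tau,\overline\Phi\otimes\sigma^\tau)}\Bigr)^2\le\sum_\tau F(\omega^\tau,\overline\Phi\otimes\sigma^\tau).
$$
The rest follows Ref. [1, Lemma 3.1]. After padding the shields, Uhlmann's theorem writes each term as the squared overlap of $D_\tau U^{\otimes n}\phi_\tau$ with a purification of $\overline\Phi\otimes\sigma^\tau$. That purification has the form $M^{-1/2}\sum_i|ii\rangle\otimes V_i|\chi\rangle_{STE^n}$, so it is fixed by a privacy test $\Pi_\tau$. The term is therefore at most $\|\Pi_\tau D_\tau U^{\otimes n}\phi_\tau\|^2$. ∎

Property (b) is the cost of guessing the feedback. Property (c) carries no such cost, and we use it to discard atypical noise.

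### 3.2 A weighted overlap bound

**Lemma 3.2.** Let $D_1:CX\to\widehat K_1T_1$ and $D_2:CY\to\widehat K_2T_2$ be contractions with $\operatorname{Tr}_C[D_i^\dagger D_i]\le L\,I$. Let $\Pi_i$ be size-$M$ privacy tests on $KS\widehat K_iT_i$. Let $\psi$ be a unit vector on $KSCXY$ and any further systems, and set
$$v_i=D_i^\dagger\Pi_iD_i\psi,\qquad a_i=\langle\psi|v_i\rangle=\|\Pi_iD_i\psi\|^2 .$$
Then
$$
\|v_i\|^2\le a_i,\qquad|\langle v_1|v_2\rangle|\le\frac LM\sqrt{a_1a_2}.
$$

One can always take $L=|C|$, which gives the constant of Ref. [1, Lemma 3.2]. The systems $X$ and $Y$ may be trivial, so the lemma also compares a decoder with itself.

*Proof.* The first inequality holds because $D_i^\dagger$ is a contraction. For the second, it suffices to show that $\|\Pi_1D_1D_2^\dagger\Pi_2\|\le L/M$.

Let $C'$ be a copy of $C$, and define $\widetilde D_i=\sum_c|c\rangle_{C'}\otimes D_i|c\rangle_C$. These are maps $X\to C'\widehat K_1T_1$ and $Y\to C'\widehat K_2T_2$, and
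$$
\widetilde D_i^\dagger\widetilde D_i=\operatorname{Tr}_C[D_i^\dagger D_i],\qquad D_1D_2^\dagger=\sum_c D_1|c\rangle\otimes\langle c|D_2^\dagger=\widetilde D_2^\dagger\widetilde D_1.
$$
The operators $\Pi_1$ and $\widetilde D_2^\dagger$ act on disjoint systems, as do $\Pi_2$ and $\widetilde D_1$. Hence
$$
\|\Pi_1D_1D_2^\dagger\Pi_2\|=\|\widetilde D_2^\dagger\,\Pi_1\Pi_2\,\widetilde D_1\|\le L\,\|\Pi_1\Pi_2\|.
$$
Finally, as computed in Ref. [1],
$$J_1^\dagger J_2=\frac1M\sum_i|i\rangle_{\widehat K_2}\langle i|_{\widehat K_1}\otimes V_i^{(1)\dagger}V_i^{(2)}$$
is $1/M$ times a unitary. Thus $\|\Pi_1\Pi_2\|=1/M$. ∎

## 4 Averaging by analytic interpolation

We next pass from pairwise overlaps to an average. For $x,y\in\{0,1\}^n$, let $x\cdot y$ count their common ones. Consider vectors $v_x$ indexed by the strings of a fixed Hamming weight $k$. Call this family *$(\eta,d)$-admissible* if there is a unit vector $\psi$ such that the numbers $a_x=\langle\psi|v_x\rangle$ are real and
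$$
\|v_x\|^2\le a_x,\qquad|\langle v_x|v_y\rangle|\le\eta\,d^{\,x\cdot y}\sqrt{a_xa_y}\quad\text{for all }x,y.
$$
Write $\bar a$ for the mean of the $a_x$.

### 4.1 The three-circles estimate

**Lemma 4.1.** Let $d\ge2$, $0<\nu<1/2$, $\rho=\nu/(1-\nu)$, and $0<\xi\le\min\{1,d\rho\}$. Set
$$
\theta=\frac{\log(1/\rho)}{\log(d/\xi)},\qquad\Gamma=1+\xi\,\frac{(1-\rho)(d+\rho)}{d-\rho\xi}.
$$
Every $(\eta,d)$-admissible family satisfies
$$
\binom nk\nu^k(1-\nu)^{n-k}\;\bar a\le(\eta\Gamma^n)^\theta.\tag{4.1}
$$

*Proof.* Let $u=(\sqrt{1-\nu},\sqrt\nu)^{\mathsf T}$ and $u'=(\sqrt\nu,-\sqrt{1-\nu})^{\mathsf T}$. Define a matrix with rows and columns labeled $0,1$ by
$$
G(w)=uu^{\mathsf T}+\lambda(w)\,u'u'^{\mathsf T},\qquad\lambda(w)=\frac{w-\rho}{1-\rho w}.
$$
Put $\mu=\nu^k(1-\nu)^{n-k}$, and let $a=\mu\sum_xa_x$, which is the left side of (4.1). With $\Psi=\sqrt\mu\sum_{|x|=k}|x\rangle\otimes v_x$, the function
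$$
g(w)=\langle\Psi|\,G(w)^{\otimes n}\otimes I\,|\Psi\rangle
$$
is analytic for $|w|<1/\rho$. We estimate it in three places.

*On $|w|=1$.* Here $|\lambda(w)|=1$, so $G(w)$ is unitary and $|g(w)|\le\|\Psi\|^2\le a$.

*At $w=\rho$.* Here $G=uu^{\mathsf T}$, so $g(\rho)=\|\mu\sum_xv_x\|^2\ge|\langle\psi|\mu\sum_xv_x\rangle|^2=a^2$.

*On $|w|=\xi/d$.* We have $G(w)=G(0)+(\lambda(w)+\rho)\,u'u'^{\mathsf T}$, with
$$
G(0)=\begin{pmatrix}1-\rho&\sqrt\rho\\\sqrt\rho&0\end{pmatrix},\qquad|\lambda(w)+\rho|=\frac{(1-\rho^2)|w|}{|1-\rho w|}\le\epsilon:=\frac{(1-\rho^2)\xi}{d-\rho\xi}.
$$
Since $G(0)_{11}=0$, the matrix $\widetilde G$ with entries $d^{\,ij}|G(w)_{ij}|$ is bounded entrywise by $G(0)+\epsilon N$, where
$$
N=\begin{pmatrix}\nu&\sqrt{\nu(1-\nu)}\\\sqrt{\nu(1-\nu)}&d(1-\nu)\end{pmatrix}.
$$
The matrix $N$ is positive semidefinite with trace $(d+\rho)/(1+\rho)$, and $\|G(0)\|=1$. Therefore $\|\widetilde G\|\le\Gamma$. Admissibility now gives
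$$
|g(w)|\le\eta\mu\sum_{x,y}(\widetilde G^{\otimes n})_{xy}\sqrt{a_xa_y}\le\eta\Gamma^na.
$$

We have $\rho=(\xi/d)^\theta$ with $0<\theta\le1$. Hadamard's three-circles theorem yields $a^2\le a^{1-\theta}(\eta\Gamma^na)^\theta$, which proves (4.1). ∎

For $\eta=d^{-j}$ and $d\to\infty$, the right side of (4.1) tends to $\rho^j$. This is Frankl's random-walk bound for $j$-intersecting families [14].

### 4.2 The rate–distortion form

The function $t_\kappa$ appears when $\nu$ is chosen to be the distortion.

**Proposition 4.2.** Fix $d\ge2$, $0<\kappa\le1/2$, and $0<r<h_2(\kappa)$, and let $t=t_\kappa(r)$. Let $\beta=h_2(t)$; if $\kappa=1/2$, one may instead take $\beta=5t$. For every $\Delta>0$, there are $\delta,\gamma>0$ such that every $(\eta,d)$-admissible family with
$$
|k/n-\kappa|\le\delta,\qquad\eta\le2^{-n(t\log d+\beta+\Delta)}
$$
satisfies $\bar a\le(n+1)2^{-n(r+\gamma)}$.

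*Proof.* Take $\nu=\kappa-t$ and $\rho=\nu/(1-\nu)$, and let $\mathsf d(\cdot\|\cdot)$ be the binary relative entropy. Expanding $r=h_2(\kappa)-h_2(\nu)$ gives
$$
r+\mathsf d(\kappa\|\nu)=t\log(1/\rho).\tag{4.2}
$$
Suppose that some $\xi$ allowed in Lemma 4.1 satisfies
$$
t\log(1/\xi)+\log\Gamma\le\beta.\tag{4.3}
$$
Then $(\eta\Gamma^n)^\theta\le2^{-n(t\log(1/\rho)+\theta\Delta)}$. The binomial factor in (4.1) is at least $2^{-n\mathsf d(k/n\|\nu)}/(n+1)$. By (4.2) and continuity of $\mathsf d$, the claim follows with $\gamma=\theta\Delta/2$ and $\delta$ sufficiently small. It remains to choose $\xi$.

*The case $\beta=h_2(t)$.* Take $\xi=t/(1-t)\le1$. The inequality $\Gamma\le1+\xi$ is equivalent to $1-\rho+\xi\le d$, which is true. Also $t\log(1/\xi)+\log(1+\xi)=h_2(t)$. So (4.3) holds, and we are done if $\xi\le d\rho$.

If $\xi>d\rho$, we argue directly. Admissibility gives $a_x^2\le\|v_x\|^2\le\eta d^ka_x$, so $\bar a\le\eta d^k$. By concavity,
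$$h_2(\kappa)\le h_2(t)+\nu\log(1/\xi),\qquad h_2(\nu)\ge\nu\log(1/\rho).$$
Hence $r\le h_2(t)-\nu\log d$, that is, $t\log d+h_2(t)\ge\kappa\log d+r$. It follows that $\bar a\le2^{-n(r+\Delta-\delta\log d)}$, which suffices.

*The case $\kappa=1/2$, $\beta=5t$.* If $t\ge1/5$, then $h_2(t)\le5t$ and the first case applies. Otherwise $\rho=(1-2t)/(1+2t)>3/7$, so $\xi=1/4$ is allowed. Since $1-\rho\le4t$ and $(d+\rho)/(d-\rho/4)\le12/7$, we get $\Gamma\le1+12t/7$. The left side of (4.3) is then at most $t\bigl(2+\frac{12}{7\ln2}\bigr)\le5t$. ∎

## 5 The converses

Both converses first remove atypical noise using Lemma 3.1(c). They then apply Proposition 4.2 to each transcript and sum using Lemma 3.1(b). All constants below are independent of the protocol.

### 5.1 The erasure channel

*Proof of the upper bounds in Theorem 2.2(i) and (ii).* Let $\beta$ be as in Proposition 4.2 and fix $\Delta>0$. Consider an $(n,M,nr)$ protocol with
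$$\log M\ge n(C_0+t\log d+\beta+2\Delta).$$
Take $\delta,\gamma$ from the proposition, decreasing $\delta$ so that $2\delta\log d\le\Delta$.

Write $U=\sqrt{1-p}\,U_0+\sqrt p\,U_1$. The isometry $U_0$ gives the input to Bob and a flag to Eve, and $U_1$ does the reverse. For $z\in\{0,1\}^n$, let $U_z=\bigotimes_jU_{z_j}$. Different patterns $z$ occupy orthogonal subspaces of $E^n$, on which $\Pi_\tau D_\tau$ does not act. Therefore
$$
f\le\sum_zp^{|z|}(1-p)^{n-|z|}\,\|U_z\|_{\mathscr P}^2.\tag{5.1}
$$
Lemma 3.1(c) gives $\|U_z\|_{\mathscr P}\le1$. By Hoeffding's inequality, the patterns with $\bigl||z|/n-p\bigr|>\delta$ contribute at most $2e^{-2n\delta^2}$.

Fix one of the remaining weights and a transcript with $\phi_\tau\ne0$. Set $\psi=\phi_\tau/\|\phi_\tau\|$. For each pattern, $D_\tau$ restricts to a contraction on the inputs that arrive. Apply Lemma 3.2 to each pair of patterns, with $C$ consisting of the inputs that arrive under both and $L=|C|$.

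- If $p\ge1/2$, label a pattern by the indicator $x$ of the arriving positions. Then $|C|=d^{\,x\cdot y}$.
- If $p<1/2$, label it by the indicator $x$ of the erased positions. Then $|C|=d^{\,n-2k+x\cdot y}$, where $k=|x|$.

In either case $|k/n-\kappa|\le\delta$, and the family is $(\eta,d)$-admissible with $\eta\le2^{n(C_0+\Delta)}/M$. By Proposition 4.2, the mean of $\|\Pi_\tau D_\tau U_z\phi_\tau\|^2$ over the patterns of this weight is at most $(n+1)2^{-n(r+\gamma)}\|\phi_\tau\|^2$. Summing over $\tau$ and using (5.1) gives
$$
f\le2e^{-2n\delta^2}+(n+1)2^{-n\gamma}.
$$
Since $\Delta$ was arbitrary, $P_r^\dagger\le C_0+t\log d+\beta$. ∎

### 5.2 General degradable channels

We use the symmetric dilation of Morgan and Winter [4]; see also Ref. [1, Lemma 6.1 and Appendix A].

> Let $\mathcal N$ be degradable with Kraus rank $d_E$. After an independent maximally mixed qubit is appended to its output and a suitable isometry is applied, the channel has output $B=FE'$ and an isometric extension $U:A\to FE'E$ such that $|E'|=|E|=2d_E$ and swapping $E'$ with $E$ leaves $U$ unchanged.

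This modification preserves $q_{\mathcal N}$. Bob can undo the isometry and ignore the qubit, whose purification gives Eve only an independent system. Every protocol thus yields one for the modified channel with the same $(n,M,b)$ and at least the same fidelity. We work with the modified channel, for which $I_c=H(FE')-H(E')$.

*Proof of the upper bound in Theorem 2.1.* Fix $\Delta>0$ and consider an $(n,M,nr)$ protocol with
$$
\log M\ge n\bigl(q_{\mathcal N}+t(2\log|E|+5)+3\Delta\bigr).\tag{5.2}
$$
Note that $2\log|E|+5=2\log d_E+7$. Put $q=q_{\mathcal N}\ln2$ and $\epsilon=(\Delta\ln2)/3$.

*Step 1: a reference state.* We claim that there is a positive definite state $\sigma$ on $FE'$, with marginal $\sigma'$ on $E'$, such that
$$
U^\dagger\Theta U\le(q+\epsilon)I,\qquad\Theta:=\ln\sigma'-\ln\sigma.\tag{5.3}
$$
Let $\varrho$ maximize $I_c(\varrho)\ln2+\epsilon'\ln\det\varrho$ over positive definite states, where $\epsilon'=\epsilon/(2|A|)$. Define $\Theta_0$ as in (5.3) from $\sigma_0=\mathcal N(\varrho)$, taking logarithms on supports.

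All positive definite inputs give the same output supports, so the objective is differentiable. Stationarity reads $U^\dagger\Theta_0U+\epsilon'\varrho^{-1}=cI$ for some scalar $c$. Taking the trace against $\varrho$ gives $c\le q+\epsilon/2$, and hence $U^\dagger\Theta_0U\le(q+\epsilon/2)I$.

Now let $\sigma$ be $\sigma_0$ mixed with a small amount of the maximally mixed state. The range of $U$ lies in the supports of both $\sigma_0$ and its marginal. Thus $U^\dagger\Theta U\to U^\dagger\Theta_0U$ as this amount tends to zero, which proves the claim.

*Step 2: a one-use estimate.* Let $Y(z)=\sigma^{-z}\sigma'^{\,z}$, where $z=s+\mathrm i\zeta$, $0<s\le1$, and $\zeta\in\mathbb R$. The isometry $U_\zeta=\sigma'^{\,\mathrm i\zeta}U$ is within $|\zeta|\,\|\ln\sigma'\|$ of $U$. Moreover,
$$
\|Y(z)U\|^2=\|U_\zeta^\dagger\,\sigma'^{\,s}\sigma^{-2s}\sigma'^{\,s}\,U_\zeta\|,\qquad\sigma'^{\,s}\sigma^{-2s}\sigma'^{\,s}=I+2s\Theta+O(s^2).
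$$
By (5.3), there is a constant $c_1$, depending only on $\sigma$, such that
$$
\|Y(z)U\|\le\exp\bigl(s(q+\epsilon)+c_1s|\zeta|+c_1s^2\bigr).\tag{5.4}
$$

*Step 3: removing the atypical part.* Let $\Sigma_\alpha$ and $\Sigma'_{\alpha'}$ be the spectral projections of $\sigma^{\otimes n}$ and $\sigma'^{\otimes n}$ for the eigenvalues $\alpha$ and $\alpha'$. Put $\Omega_{\alpha\alpha'}=\Sigma_\alpha\Sigma'_{\alpha'}$. There are at most $N_n=(n+1)^{|B|+|E|}$ of these contractions, and they sum to $I$. They satisfy
$$
Y(z)^{\otimes n}=\sum_{\alpha,\alpha'}\Bigl(\frac{\alpha'}{\alpha}\Bigr)^z\Omega_{\alpha\alpha'},\qquad\operatorname{Tr}_{F^n}[\Omega_{\alpha\alpha'}^\dagger\Omega_{\alpha\alpha'}]\le\frac{\alpha'}\alpha\,I.\tag{5.5}
$$
The inequality follows from $\Sigma_\alpha\le\sigma^{\otimes n}/\alpha$.

Let $v=\epsilon^2/2$, and let $\varphi$ be the distribution function of a centered Gaussian variable of variance $vn$. Define
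$$
u_{\alpha\alpha'}=\ln(\alpha'/\alpha)-n(q+2\epsilon),\qquad\Omega_+=\sum_{\alpha,\alpha'}\varphi(u_{\alpha\alpha'})\,\Omega_{\alpha\alpha'}.
$$
For any fixed $s>0$, Laplace inversion gives $\varphi(u)=\frac1{2\pi}\int_{\mathbb R}z^{-1}e^{zu+vnz^2/2}\,d\zeta$. With (5.5), this becomes
$$
\Omega_+U^{\otimes n}=\frac1{2\pi}\int_{\mathbb R}\frac{e^{vnz^2/2-zn(q+2\epsilon)}}z\,\bigl(Y(z)U\bigr)^{\otimes n}\,d\zeta .
$$
The integrand is a product map, so Lemma 3.1(c) applies. Using (5.4) and $c_1s|\zeta|\le v\zeta^2/4+c_1^2s^2/v$, we obtain
$$
\|\Omega_+U^{\otimes n}\|_{\mathscr P}\le\frac{1}{s\sqrt{\pi vn}}\exp\Bigl(-ns\epsilon+ns^2\bigl(c_1+\tfrac v2+\tfrac{c_1^2}v\bigr)\Bigr).\tag{5.6}
$$
We fix $s$ small enough that this decays exponentially in $n$.

*Step 4: the remaining terms.* Expand $I-\Omega_+=\sum(1-\varphi(u_{\alpha\alpha'}))\,\Omega_{\alpha\alpha'}$. If $u_{\alpha\alpha'}>n\epsilon$, the coefficient is at most $e^{-n\epsilon^2/(2v)}=e^{-n}$. For such a term we use $\|\Omega_{\alpha\alpha'}U^{\otimes n}\|_{\mathscr P}\le2^{n/2}$, which follows from Lemma 3.1(b) and $r<1$.

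Otherwise $\alpha'/\alpha\le L:=2^{n(q_{\mathcal N}+\Delta)}$. Fix $\tau$ with $\phi_\tau\neq0$, and set $\psi=U^{\otimes n}\phi_\tau/\|\phi_\tau\|$. For a string $x$ of weight $k=\lfloor n/2\rfloor$, define $D_x$ to be a copy of the contraction $D_\tau\Omega_{\alpha\alpha'}$. It acts on $F^n$, on $E'_j$ where $x_j=0$, and on $E_j$ where $x_j=1$. The vector $\psi$ is invariant under each swap of $E'_j$ with $E_j$. Thus all the numbers $a_x=\|\Pi_\tau D_x\psi\|^2$ equal $\|\Pi_\tau D_\tau\Omega_{\alpha\alpha'}\psi\|^2$.

The inputs of $D_x$ and $D_y$ share a system $C$. It consists of $F^n$ and $n-2k+2\,x\cdot y\le1+2\,x\cdot y$ factors of dimension $|E|$. By (5.5),
$$\operatorname{Tr}_C[D_x^\dagger D_x]\le L\,|E|^{1+2\,x\cdot y}\,I,$$
and likewise for $D_y$. Lemma 3.2 therefore gives an $(\eta,|E|^2)$-admissible family with $\eta=L|E|/M$.

For large $n$, condition (5.2) permits Proposition 4.2 with $\kappa=1/2$ and $\beta=5t$. Summing over $\tau$ gives $\|\Omega_{\alpha\alpha'}U^{\otimes n}\|^2_{\mathscr P}\le(n+1)2^{-n\gamma}$.

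Lemma 3.1(a) and the triangle inequality now yield
$$
\sqrt f\le\|\Omega_+U^{\otimes n}\|_{\mathscr P}+N_n\Bigl(e^{-n}2^{n/2}+\sqrt{n+1}\;2^{-n\gamma/2}\Bigr).
$$
By (5.6), the right side decays exponentially. Since $\Delta$ was arbitrary, the bound follows. ∎

## 6 Matching protocols

We construct two kinds of protocols. In the first, Bob describes the channel's flags. In the second, he describes the fate of a few positions that Alice has secretly marked. We use three standard coding theorems.

1. *Rate–distortion coding* [18]. Let $X=(X_1,\dots,X_\ell)$ consist of independent identically distributed bits whose less likely value has probability $\kappa$. If $0<t'<t_\kappa(r)$, then for some $\ell$ there is a function $\widehat X\in\{0,1\}^\ell$ of $X$, taking at most $2^{\ell r}$ values, such that
$$
\frac1\ell\sum_i\Pr[X_i\ne\widehat X_i]\le\kappa-t'.\tag{6.1}
$$
2. *Hashing* [19]. Forward communication distills entanglement from copies of a state on $AB$ at every rate below $H(B)-H(AB)$.
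3. *Reconciliation and privacy amplification* [18,20]. For independent copies of classical variables, a message of any rate above $H(V|Y)$ conveys $V$ to the holder of $Y$. If Eve holds $Z$ and further messages of total rate $R_0$, hashing $V$ with a public seed gives a secret key at every rate below $H(V|Z)-R_0$.

### 6.1 Describing the flags

*Proof of the lower bounds in Theorem 2.2(i) and (ii).* Alice sends halves of $\ell$ maximally entangled pairs. Let $X_i=1$ if the $i$th half arrives. Bob announces $\widehat X$, and both parties reset the positions with $\widehat X_i=0$ to fixed pure states.

Bob keeps the classical variable $X$, so the coherent information of the resulting state is an average over $X$. A retained pair contributes $\log d$ if it arrived and $-\log d$ otherwise. We have $\widehat X_i(2X_i-1)=X_i-|X_i-\widehat X_i|$. By (6.1), the coherent information per use is at least
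$$(1-p-\kappa+t')\log d=C_0+t'\log d.$$
Repeat, apply hashing, and let $t'\uparrow t$. ∎

*Proof of the lower bound in Theorem 2.1.* Let $d=d_E/2$. The channel has two $d$-dimensional inputs $A_0$ and $A_1$. It draws a fair bit $X$, gives $X$ and $A_X$ to Bob, and discards the other input. Its Kraus rank is $2d$. The complementary channel outputs $X$ and $A_{1-X}$, which is Bob's output with the flag flipped. Hence the channel is degradable and $q_{\mathcal N}=0$.

Alice feeds half of a maximally entangled pair into each input. After $\ell$ uses, Bob announces $\widehat X$. At use $i$, Alice keeps only the partner of input $\widehat X_i$, and Bob discards his system if $X_i\ne\widehat X_i$. That use contributes $\log d$ to the coherent information if $X_i=\widehat X_i$, and $-\log d$ otherwise. By (6.1) with $\kappa=1/2$, hashing achieves every rate below $2t\log d=t(2\log d_E-2)$. ∎

### 6.2 Hiding one symbol in a long block

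Alice now changes one secret position in each block of $m$ uses. The change carries about $\log m$ bits, while its arrival or loss is a single bit. This raises the value of the feedback by a factor of order $\log m$.

**Proposition 6.1.** For every $m\ge1$ and $0<r'<h_2(\kappa)$,
$$
P_{r'/m}(\mathcal E_{p,d})\ge C_0+\frac{t_\kappa(r')\log\bigl(m(d-1)\bigr)-2}m.
$$

*Proof.* *Step 1: one block.* Let $N$ be uniform over the $\Lambda=m(d-1)$ vectors of $\mathbb Z_d^m$ with exactly one nonzero coordinate. Independently, let $V$ be uniform on $\mathbb Z_d^m$ if $p\le1/2$, and let $V=0$ if $p>1/2$. Alice sends the basis state $|V+N\rangle$. Bob measures in the standard basis and obtains $Y$. Eve is then left with a basis state $Z$, which lists the erased symbols. Both $Y$ and $Z$ reveal the erasure pattern.

Let $X=1$ if the nonzero coordinate of $N$ arrives, so that $\Pr[X=1]=1-p$. Either $(V,Y)$ or $(V,Z)$ determines $X$. If $X=1$, then $(V,Y)$ determines $N$. Given $(V,Z)$ in this case, $N$ is uniform over the weight-one vectors supported on the arriving positions. If $X=0$, the roles of Bob and Eve are reversed.

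Put $\alpha_1=H(N|V,Z,X=1)$ and $\alpha_0=H(N|V,Y,X=0)$. Given $X=0$, the number of erased positions is $1+\mathrm{Bin}(m-1,p)$, whose reciprocal has mean at most $1/(mp)$. Jensen's inequality, and the same argument for $X=1$, give
$$
\log(p\Lambda)\le\alpha_0\le\log\Lambda,\qquad\log\bigl((1-p)\Lambda\bigr)\le\alpha_1\le\log\Lambda.\tag{6.2}
$$

*Step 2: the protocol.* Fix $0<t'<t_\kappa(r')$, and take $\ell$ and $\widehat X$ from (6.1) at rate $r'$. From now on, $V,N,X,Y,Z$ refer to a group of $\ell$ blocks. Let $\widetilde N=(\widehat X_iN_i)_{i\le\ell}$. The parties process many independent groups as follows.

1. Alice conveys $V$ to Bob by reconciliation, which lets him compute $X$.
2. Bob announces $\widehat X$. This is the only feedback, and it has rate at most $r'/m$ per channel use.
3. Alice conveys $\widetilde N$ to Bob by reconciliation.
4. They apply privacy amplification to $(V,\widetilde N)$.

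Bob's announcement differs from the true $\widehat X$ only if the first reconciliation fails, which has vanishing probability. Every key rate per group below
$$
R=H(V\widetilde N|Z\widehat X)-H(V|Y)-H(\widetilde N|VY)
$$
is therefore achievable.

*Step 3: the rate.* Let $\pi_{ab}=\ell^{-1}\sum_i\Pr[X_i=a,\widehat X_i=b]$. The variable $\widehat X$ is a function of $(V,Z)$, and its entropy is at most $\ell$. The $N_i$ remain independent given $(V,Z)$, and also given $(V,Y)$. Moreover, $\widehat X$ depends on block $i$ only through $X_i$. The chain rule gives
$$
R\ge H(V|Z)-H(V|Y)+\ell\,(\pi_{11}\alpha_1-\pi_{01}\alpha_0-1).\tag{6.3}
$$

If $p>1/2$, the first two terms vanish. By (6.1),
$$\pi_{11}-\pi_{01}=1-p-(\pi_{10}+\pi_{01})\ge t'.$$
Since $\pi_{11}\le1-p$ and $-(1-p)\log(1-p)\le1$, the bounds (6.2) give $R/\ell\ge t'\log\Lambda-2$.

If $p\le1/2$, then $V+N$ is uniform and independent of $N$. Hence $H(VN|Z)-H(VN|Y)=\ell mC_0$. Also $H(N|VZ)=\ell(1-p)\alpha_1$ and $H(N|VY)=\ell p\alpha_0$, so
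$$
H(V|Z)-H(V|Y)=\ell\bigl(mC_0-(1-p)\alpha_1+p\alpha_0\bigr).
$$
Substituting into (6.3) gives
$$R/\ell\ge mC_0+\pi_{00}\alpha_0-\pi_{10}\alpha_1-1.$$
Here $\pi_{00}-\pi_{10}=p-(\pi_{01}+\pi_{10})\ge t'$ and $\pi_{00}\le p$. By (6.2), $R/\ell\ge mC_0+t'\log\Lambda-2$.

In both cases, divide by $m$ and let $t'\uparrow t_\kappa(r')$. ∎

*Proof of Theorem 2.2(iii).* By (2.1), as $r\to0$,
$$t\log d+h_2(t)\sim\frac{r\log(1/r)}{\log\frac{1-\kappa}\kappa}.$$
Part (i) thus gives the upper bound for both limits.

For the lower bound, fix $r'$ and apply Proposition 6.1 with $m=\lceil r'/r\rceil$. This gives
$$
\liminf_{r\to0}\frac{P_r-C_0}{r\log(1/r)}\ge\frac{t_\kappa(r')}{r'}.
$$
Let $r'\to0$ and use (2.1) again. ∎

## 7 Conclusion

### 7.1 Summary

With unlimited forward public communication and feedback rate $r$, the strong-converse threshold of a finite-dimensional degradable channel moves by at most order $\sqrt r$. We have determined the worst case, including its leading dependence on the Kraus rank. For the erasure channel, lossy description of the erasure pattern is optimal to within one bit. When $p\notin\{0,\frac12,1\}$, the gain in private capacity at small $r$ is known to leading order in every fixed dimension. The matching protocols also show that the overlap and averaging estimates behind the converses are sharp in these regimes.

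### 7.2 Future directions

(i) *Exact values.* We have not determined $P_r(\mathcal E_{p,d})$ exactly for finite $d$ and $0<r<h_2(\kappa)$. At $p=1/2$, the coefficient of $t$ is known only to lie between $\log d$ and $\log d+5$.

(ii) *Key versus entanglement.* For $p<1/2$, the protocol of Section 6.2 leaves some of Alice's randomness in her shield, and we know no version of it that generates entanglement. If $Q_r-C_0=O(r)$, limited feedback would separate the private and quantum capacities of the erasure channel. They agree both without feedback and with unlimited feedback.

(iii) *Feedback alone.* Our converses remain valid without forward public communication, but our protocols use it. The corresponding trade-off with feedback alone remains open.
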